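\documentclass[10pt,twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rj}{\mathrm{j}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bd}[1]{\langle #1\rangle}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Worst-case system order for prescribed\\
frequency truncated Gram matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The squared frequency truncated norm of a discrete-time system $G$ is
the trace of the integral of $G^\sim G$ over a band. This paper
determines how many states are needed, in the worst case, to give these
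integrals prescribed positive definite $m\times m$ values on $N\ge2$
bands that partition the unit circle. If complex coefficients and a
feedthrough term are allowed, the number is $mN/2$ for even $N$ and
$m(N+1)/2-\lceil m/N\rceil$ for odd $N$. For real systems with $m\ge2$
inputs and $K\ge2$ bands that partition $[0,\pi]$, it is $mK$. Stable
systems of at most these orders match all such data exactly. On a
nonempty open set of data no smaller order is possible, even with
unstable or descriptor systems having no poles on the circle.
\end{abstract}

\section{Introduction}

Let $N\ge2$ and $\theta_0<\theta_1<\dots<\theta_N=\theta_0+2\pi$. These
\emph{edges} divide the unit circle into $N$ bands. For a scalar or
matrix function $F$ on the circle, put
\[
 \bd{F}_i:=\frac1{2\pi}\int_{\theta_{i-1}}^{\theta_i}
 F(\e^{\rj\theta})\,d\theta
\]
and $\bd F:=(\bd F_1,\dots,\bd F_N)$. The \emph{frequency truncated Gram
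matrices} of a discrete-time system $G$ with $m$ inputs are the
$m\times m$ matrices
\begin{equation}\label{eq:match}
 W_i=\bd{G^\sim G}_i,\qquad i=1,\dots,N,
\end{equation}
where $G^\sim(z)=G(1/\bar z)^*$. The trace of $W_i$ is the squared
frequency truncated norm of $G$ on the $i$th band.

These matrices occur in multirate signal processing. If an $m$-channel
signal with power spectral density $G^\sim G$ enters an ideal $N$-band
filter bank, then $W_i$ is the covariance of the $i$th subband signal.
Shekhawat \cite{shek} expresses $W_i$ through a matrix logarithm of the
state-space data; see \cite{gj,ms} for continuous time. The present
paper goes in the opposite direction. \emph{If positive definite
matrices $W_1,\dots,W_N$ are given, how many states may be needed to
reproduce them?}

Throughout, a discrete-time \emph{system} is
\[
 G(z)=D+C(zE-A)^{-1}B,
\]
where the matrices are complex, $zE-A$ is invertible for $|z|=1$, and
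there are $m$ inputs and any number of outputs. Its \emph{order} is the
size of $A$. It is \emph{real} if all five matrices are real, and
\emph{stable} if $E=I$ and $A$ is Schur, that is, has spectral radius
less than one. A \emph{data tuple} is a tuple $W=(W_1,\dots,W_N)$ of
positive definite Hermitian matrices, and $G$ \emph{matches} $W$ if
\eqref{eq:match} holds. It is proved below that, wherever the edges lie,
the least order sufficient for all data tuples is
\begin{equation}\label{eq:d}
 d(m,N)=\begin{cases}
 \dfrac{mN}{2}, & N\text{ even},\\[2mm]
 \dfrac{m(N+1)}2-\Bigl\lceil\dfrac mN\Bigr\rceil, & N\text{ odd}.
 \end{cases}
\end{equation}
For real systems with $m\ge2$ and a partition of $[0,\pi]$ into $K\ge2$
bands, the corresponding number is $mK$.

The closest earlier work concerns covariance extension, in which Fourier
coefficients take the place of band integrals. A covariance sequence
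$c_0,\dots,c_n$ with positive definite block Toeplitz matrix is matched
by an autoregression of order at most $mn$ \cite{whittle}. For $m=1$,
Byrnes and Lindquist \cite{bl} show that order $n$ is needed on a set
with nonempty interior; see also \cite{lp}. Such a sequence contains as
many real numbers as a data tuple with $N=2n+1$, so one might expect the
answer $mn$ here too. Formula \eqref{eq:d} exceeds it by
$m-\lceil m/N\rceil$, which is positive for every $m\ge2$.

General moment problems are solved by entropy methods in
\cite{georgiou,klr}. Those methods bound the order when the moment
functions are rational. For indicator functions of bands, the maximum
entropy solution is piecewise constant and gives no such bound. The
matrix Richter--Tchakaloff theorem \cite[Theorem 5.1]{ms2} produces
atomic measures, and rational spline histopolation \cite{shn} produces
piecewise rational functions, so neither yields a system. We know of no
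earlier determination of the order in the multichannel problem
\eqref{eq:match}.

Section~\ref{sec:lower} bounds the order from below by the inertia of a
Hermitian form. Section~\ref{sec:even} treats even $N$ and real systems,
and Section~\ref{sec:odd} treats odd $N$. Section~\ref{sec:cont}
transfers the real result to continuous time. Two analytic facts are
proved in the appendix.

\emph{Notation:} $\rj=\sqrt{-1}$, $\He X=(X+X^*)/2$, $\bar X$ is the
entrywise conjugate, and $\be_p$ is the $p$th coordinate vector.
Logarithms are principal. Indices of bands and edges are read modulo
$N$, so edge $k$ separates bands $k$ and $k+1$. For a Hermitian form
$q$, the number of positive eigenvalues of its matrix is $n_+(q)$, and
the kernel of that matrix is the \emph{radical} of $q$. For $|a|<1$ and
$|z|=1$, put
\[
 h_a(z):=\frac{z+a}{z-a},\qquad
 P_a(z):=\re h_a(z)=\frac{1-|a|^2}{|z-a|^2}.
\]
For $\rho>0$ and $0<t<1$, put
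\begin{equation}\label{eq:pole}
 a_k(\rho,t):=\exp\bigl(\rj\theta_k+\rj\rho\,\e^{\rj\pi t}\bigr).
\end{equation}
This point has modulus $\e^{-\rho\sin\pi t}<1$. As $\rho\to0$, it
approaches edge $k$ at the angle $\pi t$.

\section{A lower bound}\label{sec:lower}

The difficult data lie near certain tuples of singular matrices. Call a
tuple $R=(R_1,\dots,R_N)$ of positive semidefinite matrices
\emph{degenerate} if
\[
 \ker R_1+\dots+\ker R_N=\C^m .
\]
Fix signs $\sigma_1,\dots,\sigma_N\in\{\pm1\}$ and define a Hermitian
form on $(\C^m)^N$ by
\begin{equation}\label{eq:q}
 q_R(x):=\sum_{i=1}^N\sigma_i\re\bigl(x_{i-1}^*R_ix_i\bigr),
 \qquad x_0=x_N .
\end{equation}
There is one vector $x_k$ for each edge. The last step of the next proof
is the idea behind Cvetkovi\'c's inertia bound for independent sets in a
graph \cite[Chapter 9]{gr}.

\begin{theorem}\label{thm:inertia}
Let $R$ be degenerate. There is a neighbourhood of $R$ such that every
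system $G$ with $\bd{G^\sim G}$ in this neighbourhood has order at least
$n_+(q_R)$.
\end{theorem}
\begin{proof}
Otherwise there are systems $G_\nu$ of order at most $d:=n_+(q_R)-1$
with $\bd{G_\nu^\sim G_\nu}\to R$. Pass to a subsequence along which,
for each $i$, the restriction of $G_\nu^\sim G_\nu\,d\theta/2\pi$ to
band $i$ converges weakly. The limit $\mu_i$ is a positive semidefinite
matrix measure on the closed band, with total mass $R_i$. Put
$\mu:=\sum_i\mu_i$. By Theorem~\ref{thm:limit}, $\mu$ consists of
finitely many atoms and a rational density $\Phi\ge0$.

If $y\in\ker R_i$, then $y^*\Phi y$ has zero integral over band $i$.
Hence $\Phi y=0$ on that band, and on the whole circle because $\Phi$ is
rational. Since $R$ is degenerate, $\Phi=0$. Theorem~\ref{thm:limit} now
shows that the ranks of the atoms of $\mu$ add up to at most $d$.

Let $J_k$ be the half-open arc $[\theta_k,\theta_{k+1})$. These arcs are
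disjoint, so
\[
 \mathcal V:=\{x:\ \mu(J_k)x_k=0\text{ for all }k\}
\]
has codimension at most $d$. Write
\[
 R_i=\mu_i(J_{i-1})+\mu_i(\{\theta_i\}).
\]
The first term lies between $0$ and $\mu(J_{i-1})$, and the second
between $0$ and $\mu(J_i)$. For $x\in\mathcal V$ they therefore
annihilate $x_{i-1}$ and $x_i$, respectively, and so
$x_{i-1}^*R_ix_i=0$. Thus $q_R$ vanishes on $\mathcal V$. A subspace on
which $q_R$ is positive definite meets $\mathcal V$ only in $0$. This
gives $n_+(q_R)\le d$, a contradiction.
\end{proof}

The neighbourhood contains $(R_i+\delta I)_i$ for small $\delta>0$.
Hence the bound applies to a nonempty open set of data tuples. Three
elementary facts will be used to estimate $n_+(q_R)$.

(F1) A block diagonal sum of degenerate tuples is degenerate. For fixed
signs, $n_+$ is additive under such sums.

(F2) The \emph{path form} $\sum_{r=1}^{n-1}\re(\bar\xi_{r-1}\xi_r)$ in
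$n$ variables has the eigenvalues $\cos\frac{l\pi}{n+1}$, $1\le l\le n$.
For odd $n$ it has $n_+=(n-1)/2$, and its radical is spanned by the
vector $\xi_r=\cos(r\pi/2)$, $0\le r<n$.

(F3) If $q_1$ is positive definite on an $l$-dimensional subspace of the
radical of $q_0$, then $n_+(q_0+\tau q_1)\ge n_+(q_0)+l$ for small
$\tau>0$. Indeed, on the sum of a maximal positive subspace of $q_0$ and
the given subspace, the form has the matrix
\[
 \begin{bmatrix}M_0+O(\tau)&O(\tau)\\O(\tau)&\tau M_1\end{bmatrix},
 \qquad M_0,M_1>0,
\]
and the Schur complement $\tau M_1+O(\tau^2)$ is positive definite.

\section{Even case}\label{sec:even}

A pole near an edge can serve both adjacent bands, and its angle of
approach decides how the energy is shared. Precisely,
Theorem~\ref{thm:edge} gives
\begin{equation}\label{eq:share}
 \bd{P_{a_k(\rho,t)}}_i=O(\rho\sin\pi t)+
 \begin{cases}t,&i=k,\\1-t,&i=k+1,\\0,&\text{otherwise},\end{cases}
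\end{equation}
as $\rho\to0$, uniformly in $t$. For even $N$ the bands can be grouped
in pairs, and a fixed point argument removes the error. Topological
existence proofs are also used in covariance extension \cite{g87}.

\begin{theorem}\label{thm:even}
Let $N$ be even. Every data tuple is matched by a stable system of order
$mN/2$ with $D=0$. For a nonempty open set of data tuples, every
matching system has order at least $mN/2$.
\end{theorem}
\begin{proof}
Let $\mathcal B$ be a closed ball of data tuples, of positive radius,
centred at $W$. For $X\in\mathcal B$ and odd $k$, put
\[
 B_k:=(X_k+X_{k+1})^{1/2},\qquad T_k:=B_k^{-1}X_kB_k^{-1}.
\]
Then $0<T_k<I$. For $\eps>0$, use the functional calculus of $T_k$ to
define
\[
 A_k:=a_k(\eps,T_k),\qquad C_k:=(I-A_k^*A_k)^{1/2},
\]
and let $G_k(z):=C_k(zI-A_k)^{-1}B_k$. If $T_k=\sum_t t\,\Pi_t$ is the
spectral decomposition, then on the circle
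\[
 G_k^\sim G_k=\sum_tP_{a_k(\eps,t)}\,B_k\Pi_tB_k .
\]
By \eqref{eq:share}, up to $O(\eps)$ the integrals of this function are
$B_kT_kB_k=X_k$ on band $k$, $X_{k+1}$ on band $k+1$, and zero on the
other bands.

Stack the outputs of the $N/2$ systems $G_k$. The resulting system $G_X$
is stable, has order $mN/2$, and satisfies
$\bd{G_X^\sim G_X}=X+O(\eps)$ uniformly on $\mathcal B$. For small
$\eps$, the continuous map
\[
 X\mapsto W+X-\bd{G_X^\sim G_X}
\]
therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a
fixed point $X$, and this $G_X$ matches $W$.

For the lower bound, let $R_i=I$ for odd $i$ and $R_i=0$ for even $i$.
This tuple is degenerate. The form $q_R$ is a sum of $mN/2$ forms
$\pm\re(\bar\alpha\beta)$ in separate variables, so $n_+(q_R)=mN/2$.
Theorem~\ref{thm:inertia} completes the proof.
\end{proof}

For a real system, the values of $G^\sim G$ at $\theta$ and $-\theta$
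are complex conjugates. It is then enough to prescribe the Gram matrices
on $[0,\pi]$. They are Hermitian but need not be real.

\begin{theorem}\label{thm:real}
Let $m,K\ge2$ and $0=\theta_0<\dots<\theta_K=\pi$. For any positive
definite Hermitian $W_1,\dots,W_K$, there is a real stable system of
order $mK$, with $D=0$, such that $\bd{G^\sim G}_i=W_i$ for
$1\le i\le K$. For a nonempty open set of such data, no real system of
smaller order satisfies these equations.
\end{theorem}
\begin{proof}
Put $N:=2K$, add the edges $\theta_{-i}:=-\theta_i$, and set
$W_{1-i}:=\bar W_i$. Call a tuple with this last property
\emph{symmetric}. A real system satisfies the $K$ equations exactly when
it matches the whole tuple.

Repeat the preceding construction with a ball $\mathcal B$ in the real
vector space of symmetric tuples. Then $B_{-k}=\bar B_k$ and
$T_{-k}=I-\bar T_k$. Since $a_{-k}(\eps,1-t)=\overline{a_k(\eps,t)}$,
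also $A_{-k}=\bar A_k$ and $C_{-k}=\bar C_k$. If $k\equiv-k$, then $G_k$
is real. Otherwise the stack of $G_k$ and $G_{-k}$ becomes real when the
unitary matrix
\[
 \frac1{\sqrt2}\begin{bmatrix}I&I\\-\rj I&\rj I\end{bmatrix}
\]
is applied to its states and to its outputs. This does not change
$G_X^\sim G_X$. Hence $G_X$ can be taken real, $\bd{G_X^\sim G_X}$ is
symmetric, and Brouwer's theorem applies as before.

For the lower bound we need a symmetric degenerate tuple with
$n_+(q_R)\ge mK$. Take $\sigma_N=(-1)^{K-1}$ and all other signs equal
to $1$. Every $m\ge2$ is a sum of twos and threes, so by (F1) it
suffices to treat $m=2$ and $m=3$.

For $m=2$, let $u_i:=(1,(-1)^i\rj)^T$ and $R_i:=u_iu_i^*$. This tuple is
symmetric. It is degenerate because $u_i$ and $u_{i+1}$ are orthogonal.
The $2N$ linear functionals $u_i^*x_{i-1}$ and $u_i^*x_i$ are
independent, so $n_+(q_R)=N=2K$.

For $m=3$, append a zero to each $u_i$, put $y_i:=u_{i+1}+\be_3$, and
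define
\[
 R_i:=\begin{cases}
 u_iu_i^*+\be_3\be_3^*,&2\le i\le N-1,\\
 u_iu_i^*+\tau y_iy_i^*,&i=1,N,
 \end{cases}
\]
with $\tau>0$. This tuple is symmetric. As $N\ge4$, the kernels of
$R_1$, $R_2$ and $R_3$ contain $u_2-2\be_3$, $u_1$ and $u_2$,
respectively, so it is degenerate. Write $q_R=q_0+\tau q_1$. The form
$q_0$ is the direct sum of the form for $m=2$, the path form in the
third coordinates of $x_1,\dots,x_{N-1}$, and the zero form in the third
coordinate of $x_0$. By (F2), $n_+(q_0)=3K-1$, and the vector
\[
 x_0=\be_3,\qquad x_i=\sin(i\pi/2)\,\be_3\quad(1\le i<N)
\]
lies in the radical of $q_0$. For this vector
$q_1(x)=\sigma_1+(-1)^{K-1}\sigma_N=2$. By (F3), $n_+(q_R)\ge3K$ for
small $\tau$. Theorem~\ref{thm:inertia} now applies to all symmetric
data tuples near $R$.
\end{proof}

\section{Odd case}\label{sec:odd}

For odd $N$ one band is left without a partner, and two difficulties
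arise.

The first is to reduce the cost of that band. A constant spectrum needs
no states, so one subtracts as large a constant as possible. The
remainders then form a degenerate tuple. This is a known property of
maximal lower bounds of Hermitian matrices (compare \cite{stott}). It
forces some remainder to lose rank at least $\lceil m/N\rceil$.

The second is to match the data exactly. All the remainders may be
singular, which leaves no room for the errors in \eqref{eq:share}, so
the fixed point argument no longer applies. We cancel the errors by
small indefinite changes of the residues. Positivity survives if the
poles are placed at three different scales of distance from the circle.

The proof uses the following standard form of spectral factorization
\cite[Chapter 8]{ksh}. If $F(z)=D_F+C_F(zI-A)^{-1}B$ is $m\times m$, $A$
is Schur, and $\He F>0$ on the circle, then $\He F=G^\sim G$ there for
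some $m\times m$ system $G(z)=D+C(zI-A)^{-1}B$.

\begin{theorem}\label{thm:odd}
Let $N\ge3$ be odd. Every data tuple is matched by a stable $m\times m$
system, with complex coefficients and a feedthrough term, of order at
most $m(N+1)/2-\lceil m/N\rceil$.
\end{theorem}
\begin{proof}
\emph{Step 1: subtracting a constant.}
Put $\ell_i:=\bd1_i$ and choose $\delta>0$ with $\ell_i\delta I\le W_i$
for all $i$. Let $Q_0$ have the largest trace in the nonempty compact
set
\[
 \{Q=Q^*:\ Q\ge\delta I,\ \ell_iQ\le W_i\text{ for all }i\},
\]
and put $R_i:=W_i-\ell_iQ_0\ge0$. If some $v\ne0$ were in the range of
every $R_i$, then $Q_0+\tau vv^*$ would belong to the set for small
$\tau>0$, contradicting maximality. Hence the kernels of the $R_i$ span
$\C^m$. After a cyclic relabelling,
\begin{equation}\label{eq:rank}
 \rank R_N\le m-\lceil m/N\rceil .
\end{equation}

\emph{Step 2: placing the poles.}
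From now on $k$ runs through $1,3,\dots,N-2$. Two positive semidefinite
matrices can be diagonalized by one congruence. Hence there is an
invertible matrix $V_k$, with columns $v_{k1},\dots,v_{km}$, such that
\begin{align*}
 R_k&=\sum_{s}\chi_{ks}\,t_{ks}\,v_{ks}v_{ks}^*,\\
 R_{k+1}&=\sum_{s}\chi_{ks}\,(1-t_{ks})\,v_{ks}v_{ks}^*,
\end{align*}
where $\chi_{ks}\in\{0,1\}$ and $t_{ks}\in[0,1]$. These objects stay
fixed, and implied constants may depend on them.

Let $\eps>0$ be small and put $\rho:=\eps\log(1/\eps)$. For each $(k,s)$
choose a pole $p_{ks}$ from the following table, in which
$\chi=\chi_{ks}$ and $t=t_{ks}$. The last column gives $1-|p_{ks}|$ up
to positive constant factors.
\[
\begin{array}{l|l|c}
 \text{type}&\text{pole}&\text{distance}\\\hline
 \chi=1,\ 0<t<1&a_k(\eps,t)&\eps\\
 \chi=1,\ t\in\{0,1\}&a_k(\rho,|t-\eps|)&\eps\rho\\
 \chi=0&a_k(\rho,1/2)&\rho
\end{array}
\]
For the unpaired band take $b:=a_N(\eps,1-\eps)$. Define
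\[
 \Phi_0:=Q_0+P_bR_N+\sum_{k,s}\chi_{ks}P_{p_{ks}}v_{ks}v_{ks}^* .
\]
By \eqref{eq:share},
\begin{equation}\label{eq:err}
 \bd{\Phi_0}=W+O(\eps).
\end{equation}

\emph{Step 3: cancelling the error.}
Let $H_k:=\diag(h_{p_{k1}},\dots,h_{p_{km}})$. For a Hermitian matrix
$Q$ and arbitrary matrices $U_k\in\C^{m\times m}$, put
\[
 \Psi:=Q+\sum_kV_k\He(U_kH_k)V_k^* .
\]
The map $\mathcal L_\eps:(Q,(U_k))\mapsto\bd\Psi$ is real linear between
spaces of the same dimension $Nm^2$. Its $i$th component is
\begin{equation}\label{eq:L}
 \ell_iQ+\sum_kV_k\He\bigl(U_k\bd{H_k}_i\bigr)V_k^* .
\end{equation}
We claim that $\mathcal L_\eps^{-1}$ exists and stays bounded as
$\eps\to0$.

Put $L:=\pi^{-1}\log(1/\eps)$. Since $\log\rho/\log\eps\to1$,
Theorem~\ref{thm:edge} gives the same limits for all three types of
poles:
\begin{align}
 L^{-1}\bd{H_k}_k&\to\rj I,\label{eq:l1}\\
 \bd{H_k}_i&\to\rj\kappa_{ki}I\quad(i\ne k,k+1),\label{eq:l2}\\
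 \bd{H_k}_k+\bd{H_k}_{k+1}&\to(1+\rj\kappa_k)I.\label{eq:l3}
\end{align}
Here $\kappa_{ki}$ and $\kappa_k$ are real constants.

If the claim fails, there are a sequence $\eps\to0$ and arguments
$(Q,(U_k))$ of norm one for which every component \eqref{eq:L} tends to
zero. We may assume that the arguments converge to
$(Q^\circ,(U_k^\circ))$. Divide component $k$ by $L$. By \eqref{eq:l1}
and \eqref{eq:l2}, the limit gives $\He(\rj U_k^\circ)=0$, so each
$U_k^\circ$ is Hermitian. It then follows from \eqref{eq:l2} that
\[
 \He\bigl(U_k\bd{H_k}_i\bigr)\to0\qquad(i\ne k,k+1).
\]
Band $N$ belongs to no pair, so component $N$ gives $Q^\circ=0$.
Finally, add components $k$ and $k+1$. By \eqref{eq:l3}, the limit gives
\[
 0=\He\bigl((1+\rj\kappa_k)U_k^\circ\bigr)=U_k^\circ .
\]
This contradicts the normalization and proves the claim.

By the claim and \eqref{eq:err}, there are $Q$ and $U_k$ of size
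$O(\eps)$ for which $\Phi:=\Phi_0+\Psi$ satisfies $\bd\Phi=W$ exactly.

\emph{Step 4: positivity.}
Let $u_{ks}=O(\eps)$ be the $s$th column of $V_kU_k$. On the circle
$\Phi=\He F$, where
\begin{multline}\label{eq:F}
 F:=Q_0+Q+h_bR_N\\
 +\sum_{k,s}h_{p_{ks}}(\chi_{ks}v_{ks}+u_{ks})v_{ks}^* .
\end{multline}
Fix a unit vector $y$, consider one term of the sum, and drop its
indices. If $\chi=1$, its contribution to $y^*\Phi y$ is at least
\begin{align*}
 P_p|v^*y|^2-|h_p|\,\|u\|\,|v^*y|
 &\ge-\frac{|h_p|^2\|u\|^2}{4P_p}\\
 &\ge-\frac{\|u\|^2}{1-|p|^2},
\end{align*}
because $|h_p(z)|\le2/|z-p|$. The last quantity is $O(\eps)$ for the
first type and $O(\eps/\rho)$ for the second. If $\chi=0$, the
contribution has modulus at most
\[
 \frac{2\|u\|\,\|v\|}{1-|p|}=O(\eps/\rho).
\]
Also $Q_0\ge\delta I$, $Q=O(\eps)$ and $P_bR_N\ge0$. Since
$\eps/\rho\to0$, we get $\Phi\ge\frac\delta2I$ on the whole circle for
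small $\eps$.

\emph{Step 5: the order.}
We have $h_a(z)=1+2a/(z-a)$. Each of the $m(N-1)/2$ terms of the sum in
\eqref{eq:F} therefore needs at most one state, and $h_bR_N$ needs
$\rank R_N$ states. All poles lie inside the circle. Spectral
factorization gives a stable $G$ with $G^\sim G=\Phi$ and order at most
$m(N-1)/2+\rank R_N$. The theorem follows from \eqref{eq:rank}.
\end{proof}

The construction takes advantage of the loss of rank in only one band.
The next result shows that, in the worst case, nothing more can be
gained.

\begin{theorem}\label{thm:oddlow}
Let $N\ge3$ be odd. For a nonempty open set of data tuples, every
matching system has order at least $m(N+1)/2-\lceil m/N\rceil$.
\end{theorem}
\begin{proof}
Take all $\sigma_i=1$. Any $m$ is a sum of $\lceil m/N\rceil$ positive
integers not exceeding $N$. By (F1) and Theorem~\ref{thm:inertia}, it is
enough to find, for $1\le m\le N$, a degenerate tuple with
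\begin{equation}\label{eq:goal}
 n_+(q_R)\ge m(N+1)/2-1 .
\end{equation}
Define
\[
 R_i:=\begin{cases}I-\be_i\be_i^*+\tau Y_i,&1\le i\le m,\\
 I+\tau Y_i,&m<i\le N.\end{cases}
\]
The real symmetric matrices $Y_i$ will have zero diagonal and satisfy
$Y_i\be_i=0$ for $i\le m$. For small $\tau>0$, the tuple is then
positive semidefinite and degenerate.

Write $q_R=q_0+\tau q_1$. In coordinate $p$, the form $q_0$ is the path
form on the edges $p,p+1,\dots,p+N-1$. By (F2), $n_+(q_0)=m(N-1)/2$, and
the radical of $q_0$ has the basis $x^1,\dots,x^m$ given by
\[
 x^p_i=\xi^p_i\be_p,\qquad \xi^p_{p+r}=\cos(r\pi/2)\quad(0\le r<N).
\]
In this basis, the restriction of $q_1$ has the matrix $M$ with entries
\begin{equation}\label{eq:M}
 M_{pp'}=\frac12\sum_i(Y_i)_{pp'}
 \bigl(\xi^p_{i-1}\xi^{p'}_i+\xi^p_i\xi^{p'}_{i-1}\bigr).
\end{equation}
Its diagonal is zero. Let $p<p'$ and $s:=p'-p$. There is a band
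$i\not\equiv p,p'$ for which the bracket in \eqref{eq:M} equals $\pm1$:
\begin{itemize}
\item If $s$ is even, take $i=p+1$. Then $\xi^p_{i-1}=1$, $\xi^p_i=0$,
and $\xi^{p'}_i=\cos((N+1-s)\pi/2)=\pm1$.
\item If $s$ is odd, then $s\le N-2$; take $i=p'+1$. Then
$\xi^{p'}_{i-1}=1$, $\xi^{p'}_i=0$, and
$\xi^p_i=\cos((s+1)\pi/2)=\pm1$.
\end{itemize}
Set $(Y_i)_{pp'}=(Y_i)_{p'p}=\pm2$ for this band, with the sign that
makes $M_{pp'}=-1$, and let these entries vanish for the other bands.
Since $i\not\equiv p,p'$, the conditions on $Y_i$ hold.

Now $M$ is the identity minus the matrix of ones, so it has $m-1$
positive eigenvalues. By (F3), $n_+(q_R)\ge m(N-1)/2+m-1$ for small
$\tau$, which is \eqref{eq:goal}.
\end{proof}

Theorems~\ref{thm:even}, \ref{thm:odd} and \ref{thm:oddlow} prove
\eqref{eq:d}. For example, with three bands and $m=1,\dots,6$ the
worst-case orders are $1,3,5,6,8,10$.

\begin{corollary}
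Let $m\ge2$ and $N=2n+1\ge3$. There is a nonempty open set of data
tuples that are matched by no stable autoregressive model
\[
 G(z)=(M_0+M_1z^{-1}+\dots+M_nz^{-n})^{-1}
\]
with $M_l\in\C^{m\times m}$ and $M_0$ invertible.
\end{corollary}
\begin{proof}
Such a model has a realization of order $mn$, whereas
$d(m,N)-mn=m-\lceil m/N\rceil\ge1$.
\end{proof}

The spectra of these models depend on $Nm^2$ real parameters, exactly as
many as the data. The obstruction is therefore not a shortage of
parameters.

\section{A note on continuous time}\label{sec:cont}

The half-angle substitution, which is used in \cite{shek} to select an
anti-derivative, also carries Theorem~\ref{thm:real} to the imaginary
axis. Consider real systems $G_c(s)=C(sI-A)^{-1}B$ with $m$ inputs,
where $A$ has no imaginary eigenvalue.

\begin{theorem}
Let $m,K\ge2$ and $0=\omega_0<\dots<\omega_K=\infty$. For any positive
definite Hermitian $W_1,\dots,W_K$, there is such a system of order
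$mK$, with $A$ Hurwitz, for which
\[
 \frac1{2\pi}\int_{\omega_{i-1}}^{\omega_i}
 G_c(\rj\omega)^*G_c(\rj\omega)\,d\omega=W_i,\quad 1\le i\le K.
\]
For a nonempty open set of data, no such system of smaller order
satisfies these equations, whether or not $A$ is Hurwitz.
\end{theorem}
\begin{proof}
The function
\begin{align*}
 G(z)&:=\frac{\sqrt2}{z+1}\,G_c\Bigl(\frac{z-1}{z+1}\Bigr)\\
 &=\sqrt2\,C\bigl(z(I-A)-(I+A)\bigr)^{-1}B
\end{align*}
is a real discrete-time system of the same order. With
$\omega=\tan(\theta/2)$ we have
$d\omega=2\,d\theta/|\e^{\rj\theta}+1|^2$, so the two systems have the
same Gram matrices on corresponding bands. Every real stable system
$C_d(zI-A_d)^{-1}B_d$ arises in this way, from the Hurwitz matrix
$A=(A_d-I)(A_d+I)^{-1}$ with $B=\sqrt2(A_d+I)^{-1}B_d$ and $C=C_d$. Both
assertions now follow from Theorem~\ref{thm:real}.
\end{proof}

\section{Conclusions}

For complex systems and any partition of the circle into at least two
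bands, the worst-case order needed to match positive definite Gram
matrices is \eqref{eq:d}. For real systems with $m\ge2$ and a partition
of $[0,\pi]$ into $K\ge2$ bands, it is $mK$. The constructions place
poles close to the band edges, and no stability margin is claimed. The
least order for an individual data tuple is not determined here, nor is
the worst-case order for odd $N$ when the system must be real or
strictly proper.

\appendix
\section{Appendix}

The first result describes the band integrals of a pole near an edge. It
starts from the scalar form of the logarithmic anti-derivative in
\cite[Section 2]{shek}.

\begin{theorem}\label{thm:edge}
Fix an edge $k$. There are functions $r_1,\dots,r_N$, analytic near $0$
and real on the real axis, with the following property. Let $\rho>0$ be
small, $0<t<1$, $a=a_k(\rho,t)$, $w=\rho\e^{\rj\pi t}$ and
$\lambda=\pi^{-1}\log(1/\rho)$. Then
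\[
 \bd{h_a}_i=\rj r_i(w)+
 \begin{cases}t+\rj\lambda,&i=k,\\
 1-t-\rj\lambda,&i=k+1,\\0,&\text{otherwise}.\end{cases}
\]
In particular, \eqref{eq:share} holds uniformly in $t$.
\end{theorem}
\begin{proof}
Put $\phi:=\theta-\theta_k\in[0,2\pi]$. Differentiation shows that
$h_a(\e^{\rj\theta})/2\pi$ has the anti-derivative
$\Lambda(\phi)/(\rj\pi)$, where
\[
 \Lambda(\phi):=\frac{\rj(\phi-w)}2
 +\log\bigl(1-\e^{\rj(w-\phi)}\bigr).
\]
Use the identity $1-\e^{\rj\psi}=-2\rj\,\e^{\rj\psi/2}\sin(\psi/2)$. For
fixed $\phi\in(0,2\pi)$ and small $\rho$, it gives
\begin{align*}
 \Lambda(0)&=\log\rho+\rj\pi\Bigl(t-\frac12\Bigr)
   +\log\frac{\sin(w/2)}{w/2},\\
 \Lambda(\phi)&=\frac{\rj\pi}2+\log\Bigl(2\sin\frac{\phi-w}2\Bigr),\\
 \Lambda(2\pi)&=\Lambda(0)+\rj\pi .
\end{align*}
No multiple of $2\pi\rj$ is missing, since the resulting expressions for
$\log(1-\e^{\rj(w-\phi)})$ have imaginary parts in $(-\pi,\pi)$. The two
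logarithms containing a sine are analytic near $w=0$ and real for real
$w$.

Band $k+1$ starts at $\phi=0$, band $k$ ends at $\phi=2\pi$, and all
other endpoints lie in $(0,2\pi)$. Taking differences of
$\Lambda/(\rj\pi)$ proves the formula. Finally,
$\im r_i(w)=O(\im w)=O(\rho\sin\pi t)$, so taking real parts gives
\eqref{eq:share}.
\end{proof}

The second result concerns limits of spectra of bounded order. It rests
on two classical facts of realization theory \cite{kailath}. If an
infinite block Hankel matrix $[c_{p+l-1}]_{p,l\ge1}$ has rank at most
$d$, then $\sum_{l\ge1}c_lz^{-l}$ is rational of McMillan degree at most
$d$. The McMillan degree of a proper rational matrix with simple poles
is the sum of the ranks of its residues.

\begin{theorem}\label{thm:limit}
Let $G_\nu$ be systems of order at most $d$, and suppose that
$G_\nu^\sim G_\nu\,d\theta/2\pi$ converges weakly to a matrix measure
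$\mu$ on the circle. Then $\mu$ consists of finitely many atoms and a
rational density. If the density is zero, the ranks of the atoms add up
to at most $d$.
\end{theorem}
\begin{proof}
Let $G$ be one of the systems. In the Weierstrass form of its pencil,
separate the eigenvalues inside the circle from the others. This gives
\[
 G=D+C_1(zI-A_1)^{-1}B_1+C_2(I-zA_2)^{-1}B_2,
\]
where $A_1$ and $A_2$ are Schur, of sizes $d_1$ and $d_2$ with
$d_1+d_2\le d$. Let $\Pi_+$ and $\Pi_-$ be the projections in $L^2$ onto
the nonnegative and the negative powers of $z$, and put
$\mathcal H_F:=\Pi_-F\,\Pi_+$. For $l\ge1$, the coefficients of $z^{-l}$
in $G$ and $G^\sim$ are $C_1A_1^{l-1}B_1$ and $B_2^*(A_2^*)^lC_2^*$.
Hence $\rank\mathcal H_G\le d_1$ and $\rank\mathcal H_{G^\sim}\le d_2$.
The identity
\[
 \mathcal H_{G^\sim G}=\mathcal H_{G^\sim}\,G\,\Pi_+
 +\Pi_-G^\sim\mathcal H_G
\]
shows that $\rank\mathcal H_{G^\sim G}\le d$.

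Put $c_l:=\int\zeta^l\,d\mu(\zeta)$. The matrix $[c_{p+l-1}]$ is the
entrywise limit of the matrices of $\mathcal H_{G_\nu^\sim G_\nu}$, so
its rank is at most $d$. Therefore the function
\[
 F(z):=\int\frac{z+\zeta}{z-\zeta}\,d\mu(\zeta)
 =c_0+2\sum_{l\ge1}c_lz^{-l},
\]
defined for $|z|>1$, is rational of McMillan degree at most $d$.

The function $\He F(r\e^{\rj\theta})$ is the Poisson integral of $\mu$.
As $r\downarrow1$, the measure $\He F(r\e^{\rj\theta})\,d\theta/2\pi$
thus converges weakly to $\mu$. Away from the finitely many poles of $F$
on the circle, its density converges locally uniformly to the rational
function $(F+F^\sim)/2$. This proves the first assertion. If the density
is zero, then
\[
 F(z)=c_0+\sum_\zeta\frac{2\zeta\,\mu(\{\zeta\})}{z-\zeta},
\]
whose McMillan degree is $\sum_\zeta\rank\mu(\{\zeta\})$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{shek} H.~S. Shekhawat, Frequency truncated discrete-time system
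norm, arXiv:1901.09239, 2019.

\bibitem{gj} W. Gawronski and J.-N. Juang, Model reduction in limited
time and frequency intervals, \emph{Int. J. Systems Sci.} 21 (1990),
349--376.

\bibitem{ms} G. Meinsma and H.~S. Shekhawat, Frequency-truncated system
norms, \emph{Automatica} 47 (2011), 1842--1845.

\bibitem{whittle} P. Whittle, On the fitting of multivariate
autoregressions, and the approximate canonical factorization of a
spectral density matrix, \emph{Biometrika} 50 (1963), 129--134.

\bibitem{bl} C.~I. Byrnes and A. Lindquist, On the partial stochastic
realization problem, \emph{IEEE Trans. Automat. Control} 42 (1997),
1049--1070.

\bibitem{lp} A. Lindquist and G. Picci, Canonical correlation analysis,
approximate covariance extension, and identification of stationary time
series, \emph{Automatica} 32 (1996), 709--733.

\bibitem{georgiou} T.~T. Georgiou, Relative entropy and the
multivariable multidimensional moment problem, \emph{IEEE Trans. Inform.
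Theory} 52 (2006), 1052--1066.

\bibitem{klr} J. Karlsson, A. Lindquist and A. Ringh, The
multidimensional moment problem with complexity constraint,
arXiv:1504.03626, 2015.

\bibitem{ms2} C. M\"adler and K. Schm\"udgen, On the truncated matricial
moment problem.~I, arXiv:2310.00957, 2023.

\bibitem{shn} J.~W. Schmidt, W. He\ss{} and Th. Nordheim, Shape
preserving histopolation using rational quadratic splines,
\emph{Computing} 44 (1990), 245--258.

\bibitem{gr} C. Godsil and G. Royle, \emph{Algebraic Graph Theory},
Springer, 2001.

\bibitem{g87} T.~T. Georgiou, Realization of power spectra from partial
covariance sequences, \emph{IEEE Trans. Acoust. Speech Signal Process.}
35 (1987), 438--449.

\bibitem{stott} N. Stott, Maximal lower bounds in the L\"owner order,
arXiv preprint, 2016.

\bibitem{ksh} T. Kailath, A.~H. Sayed and B. Hassibi, \emph{Linear
Estimation}, Prentice Hall, 2000.

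\bibitem{kailath} T. Kailath, \emph{Linear Systems}, Prentice Hall,
1980.

\end{thebibliography}
\end{document}
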